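\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ahead}{\mathsf{ahead}}

\begin{document}
\title{The Matthew Effect in Designed Computation Contests:\\
Unavoidable Between Two Players Exactly at Integer Power Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computation contest, players race to find a solution hidden in a common finite set by verifying candidates one at a time. Zeng and Zuo showed that, with $n$ uniformly placed solutions, the strongest player wins more than his share of the computational power, and that the excess is $\widetilde O(1/n)$. We ask whether a designer can do better by choosing the joint distribution of the solutions. The players know this distribution and choose their search orders strategically. They learn only whether each verified candidate is a solution, and they do not observe each other.

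For two players with power ratio $\rho>1$, the answer depends on whether $\rho$ is an integer. If it is, every distribution with at most $n$ solutions on average leaves the stronger player an equilibrium excess of $\Omega(1/(\rho n))$, and uniform placement is optimal up to an absolute constant. If it is not, then for all large $n$ there is a distribution, tailored to $\rho$, that makes the contest exactly proportional, and another that slightly favors the weaker player.
\end{abstract}

\section{Introduction}

A computation contest awards a prize to the first player who finds a solution to a search problem. When such a contest allocates the rewards of a blockchain, each player should win with probability proportional to his computational power. \citet{zz} observed that this fails when everyone searches the same finite set. A strong player never has to repeat a verification, while independent weak players repeat each other's work. The resulting advantage of size is the \emph{Matthew effect}. Their remedy is to have many solutions: for a fixed number of players and $n$ uniformly placed solutions, the deviation from proportionality is $\widetilde O(1/n)$.

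Uniform placement, however, is only one design. Some candidates could be more promising than others, and the solutions could be correlated, so that a long unsuccessful search is bad news about the candidates that remain. Such diminishing returns work against the strong player. One may hope that a good distribution achieves much less than $1/n$, or removes the effect altogether.

We show that between two players this is possible exactly when the ratio of their powers is not an integer. With powers $2$ and $1$, the stronger player can secure $2/3+\Omega(1/n)$ under every distribution of $n$ solutions. With powers $3$ and $1$, he can secure $3/4+\Omega(1/n)$. Yet with powers $2.5$ and $1$, there is a finite puzzle in which he cannot even secure his proportional share $5/7$. In particular, a designer who must handle all power profiles cannot improve on the order $1/n$.

\subsection{Our contribution}

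Write $\|\rho\|$ for the distance from $\rho$ to the nearest integer. All results concern the model of Section~\ref{sec:prelim}. The lower bounds allow any puzzle that always has a solution and has at most $n$ solutions on average.
\begin{itemize}
\item Let a player of integer power $k\ge2$ face $\ell$ players of power $1$ who independently use the same mixed strategy. He can exceed his share by
\[
\Omega\left(\frac{k(k-1)\ell}{(k+\ell)^3\,n}\right)
\]
(Theorem~\ref{thm:int}). The uniform puzzle matches this bound in all three parameters, up to an absolute constant.

\item For two players with non-integer ratio $\rho>1$, a puzzle tailored to $\rho$ with $O(\rho^5/\|\rho\|)$ solutions can cancel or reverse the Matthew effect (Theorem~\ref{thm:nonint}). As $\rho$ approaches a fixed integer $k\ge2$, the number of solutions needed is $\Theta_k(1/|\rho-k|)$ (Corollary~\ref{cor:threshold}).

\item For two players, fixed $n$ and $\rho\to\infty$, the smallest possible excess is $(1+o(1))/((n+1)\rho)$. In this limit the uniform puzzle is optimal, including the constant (Theorem~\ref{thm:large}).
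\end{itemize}
The constants in the first two results are explicit but not optimized, and the reversal we prove is numerically very small. The results address shared puzzles with a limited number of solutions. They do not assert a noticeable bias in Bitcoin.

\subsection{Related work}

The closest work is \citet{zz}, from which we take the contest and the winning probabilities for the uniform puzzle. With one solution and equal powers, our game is the ranking duel of \citet{duel}. Other games in which two searchers compete for one object are studied by \citet{nakai} and \citet{moving}. In the blockchain literature, \citet{cpr} give axioms for proportional rewards. \citet{useful} list the absence of superlinear returns among the requirements for replacing hash puzzles by useful tasks, whose candidates need not be equally promising.

Our lower bound starts from a known argument. A player who can take $k$ samples copies his opponent's mixed strategy $k$ times, and wins with probability $k/(k+1)$ by symmetry. This argument underlies stable lotteries in committee selection \citep{cheng}. \citet{cz} use it for language model alignment, and obtain the rate $k/(k+\ell)$ against $\ell$ independent samples. These rates are tight for general preferences. We show that a search contest always allows more, and determine the order of the surplus in terms of the number of solutions.

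Our construction uses two familiar ideas. One is that independent trials have a best depth to which each should be run, as in restart strategies \citep{lsz}. The other is that a log-uniform prior hides a scale.

\section{Preliminaries}\label{sec:prelim}

We use the following model.
\begin{itemize}
\item A \emph{puzzle} is a finite set $V$ of $N$ candidates, together with a public distribution of a nonempty set $A\subseteq V$ of solutions.
\item Verifying $v$ reveals only whether $v\in A$. A player of power $x$ completes his $t$-th verification at time $t/x$.
\item The first player to verify a solution wins. Ties are broken uniformly at random.
\end{itemize}
Players do not observe each other. A player sees only failures until he succeeds, so a mixed strategy is a distribution over orders of $V$. We allow repeated candidates and idle steps when describing a strategy, since deleting them can only help.

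\paragraph{The gap}
A contest between a \emph{large} player of power $\rho>1$ and a \emph{small} player of power $1$ is a finite constant-sum game. The \emph{gap} of the puzzle is the large player's equilibrium winning probability minus $\rho/(1+\rho)$. A positive gap is the Matthew effect. For an integer $n\ge1$, let $\Delta_n(\rho)$ be the infimum of the gap over all puzzles with $\E|A|\le n$. By the minimax theorem, we can bound the gap from below by giving a response to each strategy of the small player.

For a mixed strategy $\sigma$, let $G_v(t)$ be the probability that $v$ is among its first $t$ candidates. Thus $\sum_vG_v(t)\le t$.

\paragraph{The uniform puzzle}
Let $A$ be a uniformly random $n$-subset, and let a player of power $\rho$ face $\ell$ players of power $1$. Uniformly random orders form an equilibrium, since against them all orders do equally well. As $N\to\infty$, the fractions of $V$ that the players need to search are independent, with survival function $(1-z)^n$. The winning probabilities of the large player and of each small player therefore tend to\footnote{This is Theorem~9 of \citet{zz}, with the factor $n$ from the density restored.}
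\begin{equation}\label{eq:uniform}
p_{\rm L}=n\int_0^1(1-z)^{n-1}\Big(1-\frac z\rho\Big)^{n\ell}\ud z,\qquad
p_{\rm S}=\frac n\rho\int_0^1(1-z)^{n}\Big(1-\frac z\rho\Big)^{n\ell-1}\ud z .
\end{equation}
The following benchmark is proved in Section~\ref{sec:missing}.

\begin{lemma}\label{lem:uniform}
$\displaystyle p_{\rm L}-\frac{\rho}{\rho+\ell}\le\frac{4\rho(\rho-1)\ell}{(\rho+\ell)^3n}$.
\end{lemma}

We study two questions:
\begin{itemize}
\item Can another puzzle improve on this benchmark by more than a constant factor?
\item For which ratios can the gap be made zero, and how many solutions does that take?
\end{itemize}

\section{The Integer-Ratio Case}

\begin{theorem}[The Matthew Effect Is Unavoidable]\label{thm:int}
Let $k\ge2$ and $\ell,n\ge1$ be integers, and let $M=k+\ell$. Suppose that $\ell$ players of power $1$ independently use the same mixed strategy $\sigma$. A player of power $k$ has a response, depending only on $\sigma,k,\ell,n$, that in every puzzle on $V$ with $\E|A|\le n$ finds a solution strictly first with probability at least
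\[
\frac kM+2^{-21}\cdot\frac{k(k-1)\ell}{M^3n}.
\]
\end{theorem}

The large player thus receives at least this much in every equilibrium in which the small players use the same strategy. Such an equilibrium exists, because every finite game has an equilibrium invariant under its symmetries \citep{nash}. For $\ell=1$ the symmetry requirement is empty, and Lemma~\ref{lem:uniform} gives the following.

\begin{corollary}\label{cor:int}
For all integers $k\ge2$ and $n\ge1$, we have $\Delta_n(k)=\Theta(1/(kn))$, with absolute constants.
\end{corollary}

We prove the theorem at the end of this section. Until then, the solution set $A$ is fixed, and all probabilities are over the players' randomness.

\subsection{Warmup: copying the opponents}

Attach to each order $X$ drawn from $\sigma$ an independent \emph{offset} $\xi_X$, uniform on $(0,1)$. An \emph{entry} is a pair $(X,t)$ of an order and a position, and its \emph{clock} is $t-1+\xi_X$. Let $T(X)$ be the clock of the first entry of $X$ that holds a solution. Its distribution function $F$ is continuous.

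Suppose that the large player draws $k$ independent orders from $\sigma$ and follows them in parallel. Let $B$ be the least value of $T$ among these orders, and let $R$ be the least value among the opponents' orders. By symmetry,
\begin{equation}\label{eq:copy}
\Pr[B<R]=k/M.
\end{equation}

\paragraph{Proof idea of Theorem~\ref{thm:int}}
The $k$ orders overlap, so some verifications can be skipped and the time spent on fresh orders. For an arbitrary $\sigma$, however, the overlaps may come too late, or only when the large player has already won. We therefore skip a candidate only when another order contains it at a slightly lower \emph{quantile} of its position. At the lowest quantile we give the candidate up with a small probability. Every position is then freed with the same probability, and no single order has much influence on the expected number of free positions. The gain is linear in the width of a quantile class, while the loss is quadratic.

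\subsection{The response}

Set
\[
a=\lfloor k/2\rfloor,\qquad b=\lceil k/2\rceil,\qquad L=768Mn,\qquad q=1-(1-1/L)^a .
\]
Then $0.9\,a/L\le q\le a/L$ and $ab\ge k(k-1)/4$.

A \emph{run} is an order drawn from $\sigma$, with its offset and with two labels for each candidate $v$. All labels are drawn independently given the order.
\begin{itemize}
\item If $v$ is at position $t$, draw $u$ uniformly from $(G_v(t-1),G_v(t)]$. The \emph{level} of $v$ is $\lceil Lu\rceil$.
\item The \emph{coin} of $v$ shows heads with probability $q$.
\end{itemize}
Unconditionally, $u$ is uniform on $(0,1]$, so the level of $v$ is uniform on $\{1,\dots,L\}$. If $v$ has a lower level in one run than in another, then its position in the first run is no later. For the analysis, we also label the opponents' orders in this way.

The large player draws independent runs: $a$ \emph{leaders}, $b$ \emph{followers}, and one \emph{spare} for each follower. The leaders and followers are the $k$ \emph{base} runs, and $B$ refers to them. He proceeds as follows.
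\begin{enumerate}
\item \textbf{Skipping.} A follower's candidate $v$ is \emph{covered} if some leader gives $v$ a level exactly one below the follower's. It is \emph{abandoned} if the follower gives it level $1$ and heads. The follower \emph{skips} its covered and abandoned candidates.

\item \textbf{Selecting.} Let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Consider a follower and an integer $j\ge0$ with $2^{j+1}\le N$. If the follower skips $D$ positions in $I_j$, then \emph{select} a uniformly random $D$-subset of the positions $I_{j+1}$ of its spare. Match the selected positions to the skipped ones.

\item \textbf{Verifying.} Round $t$ is the time interval $(t-1,t]$. It has $k$ slots, one for each base run. A slot verifies the $t$-th candidate of its run, unless that candidate is skipped. In that case the slot is \emph{free}. It verifies the matched candidate of the spare if there is one, and idles otherwise. Free slots go last in their round. A round without free slots is executed in uniformly random order.
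\end{enumerate}

An entry is \emph{counted} if it belongs to a leader, belongs to a follower and is not abandoned, or is a selected entry of a spare. The candidate of a counted entry at position $t$ is verified by the end of round $t$.

Let $\ahead$ be the event that at least one of the following holds:
\begin{enumerate}
\item[(i)] some counted entry holds a solution and has clock less than $R$;
\item[(ii)] some leader and some follower both hold a solution at position $1$.
\end{enumerate}

\begin{lemma}\label{lem:real}
The large player finds a solution strictly first with probability at least $\Pr[\ahead]$.
\end{lemma}

\begin{proof}
Condition on everything except the offsets and the random orders within rounds. Let $t$ be the first position at which an opponent holds a solution. Let $t'$ be the first position of a counted entry holding a solution. If $t'>t$, then $\ahead$ fails. If $t'<t$, then the large player is strictly first.

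Suppose that $t'=t$. He is certainly strictly first in each of these cases:
\begin{itemize}
\item A spare has a counted solution at position $t$. It is verified in an earlier round.
\item Round $t$ has a free slot. Then every counted candidate of a base run at position $t$, including a covered one, is verified before the last slot of that round.
\item Round $t$ has no free slot, and two base runs hold solutions at position $t$.
\end{itemize}
Otherwise, round $t$ has no free slot, and exactly one counted entry at position $t$ holds a solution. Then (ii) fails. Event (i) has probability at most $1/2$, since that entry's offset must be smaller than an opponent's. The entry is verified before the last slot with probability $1-1/k\ge1/2$.
\end{proof}

\subsection{Gain and loss analysis}

The next lemma limits the correlation between free slots and early success.

\begin{lemma}\label{lem:skips}
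Let $D$ be the number of positions that a given follower skips in $I_j$, where $2^{j+1}\le N$. Then $\E D=q2^j$. For every $r$ and every run $X$ of the large player,
\[
\E\big[D\,\ind\{T(X)\le r\}\big]\le
\begin{cases}
4q2^jF(r)&\text{if $X$ is a leader,}\\
q2^jF(r)&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Condition on the follower's order, levels and offset. A candidate of level $1$ is abandoned with probability $q$. Any other candidate is covered with probability $1-(1-1/L)^a=q$. So the conditional mean of $D$ is $q2^j$. This gives $\E D$, and gives the bound when $X$ is this follower. The other followers and the spares are independent of $D$.

Now condition instead on all leaders. If a candidate $v$ in the follower's positions $I_j$ is covered, then the covering leader has $v$ at a position below $2^{j+1}$. There are fewer than $a2^{j+1}$ such pairs of a leader and a candidate. For each pair, the follower's level is exactly one higher with probability at most $1/L$. Hence the expected number of covered positions is at most $a2^{j+1}/L\le3q2^j$. The expected number of abandoned positions is at most $q2^j$. The conditional mean of $D$ is therefore at most $4q2^j$.
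\end{proof}

\begin{lemma}[Gain]\label{lem:gain}
$\displaystyle\Pr[\ahead,\ R<B]\ge\frac{bq\ell}{256M^2}$.
\end{lemma}

\begin{proof}
Put $y_0=1/(12M)$, and first suppose that $F(1)\le y_0$. For a spare $Z$, let $E_Z$ be the event that
\begin{itemize}
\item $1<T(Z)<R$;
\item all other runs of the large player have $T>R$; and
\item position $\lceil T(Z)\rceil$ of $Z$ is selected.
\end{itemize}
These $b$ events are disjoint, and each implies $\ahead$ and $R<B$.

Condition on $Z$ and on $R=r$, where $1<T(Z)<r$. The position $\lceil T(Z)\rceil$ lies in some $I_{j+1}$ with $j\ge0$ and $2^{j+1}\le N$. Given all runs, it is selected with probability $D/2^{j+1}$, where $D$ counts the skips in $I_j$ of the follower assigned to $Z$. By a union bound and Lemma~\ref{lem:skips}, the conditional probability of $E_Z$ is at least
\[
\frac1{2^{j+1}}\Big(\E D-\sum_{X\ne Z}\E\big[D\,\ind\{T(X)\le r\}\big]\Big)
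\ge\frac q2\big(1-(4a+2b)F(r)\big)\ge\frac q2\big(1-3kF(r)\big).
\]
Given $R=r$, the event $1<T(Z)<r$ has probability at least $F(r)-y_0$. Also, $F(R)$ has density $\ell(1-y)^{\ell-1}$. Therefore
\begin{align*}
\Pr[E_Z]&\ge\frac{q\ell}2\int_{y_0}^{1/(3M)}(y-y_0)(1-3ky)(1-y)^{\ell-1}\ud y\\
&\ge\frac{q\ell}2\int_{y_0}^{1/(3M)}(y-y_0)(1-3My)\ud y=\frac{q\ell}{256M^2}.
\end{align*}
Summing over the spares finishes this case.

Now suppose that $F(1)>y_0$. Rank the $M$ base and opponent runs by $T$. Consider the event that the first three have $T<1$ and are, in order, an opponent, a leader and a follower. It implies (ii) and $R<B$. By symmetry, its probability is at least
\[
\frac{\ell ab}{M(M-1)(M-2)}\binom M3y_0^3(1-y_0)^{M-3}\ge\frac{\ell ab}{12000M^3}.
\]
This exceeds the required bound because $q\le a/(768M)$.
\end{proof}

\begin{lemma}[Loss]\label{lem:loss}
$\displaystyle\Pr[\text{not }\ahead,\ B<R]\le\frac{|A|}n\cdot\frac{bq\ell}{512M^2}$.
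\end{lemma}

\begin{proof}
Call a run \emph{spoiled} if its first solution has level $1$ and heads. By a union bound over $A$, this has probability at most $|A|q/L$.

Rank the $M$ base and opponent runs by $T$. If $B<R$ and $\ahead$ fails, then every base run ranked before all opponents is a spoiled follower. So for some $h\ge1$, the first $h$ runs are spoiled, the first is a follower, and the $(h+1)$-st is an opponent.

The $M$ runs are independent and identically distributed. Hence the assignment of their roles to the ranks is uniform and independent of the ranked sequence of runs. The probability in question is thus at most
\[
\frac{b\ell}{M(M-1)}\sum_{h\ge1}\Pr[\text{at least $h$ of the $M$ runs are spoiled}]
\le\frac{b\ell}{M-1}\cdot\frac{|A|q}{L}.
\]
Finally, use $M-1\ge2M/3$ and $L=768Mn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
By \eqref{eq:copy} and Lemmas~\ref{lem:real}, \ref{lem:gain} and~\ref{lem:loss}, for each fixed $A$ the large player is strictly first with probability at least
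\[
\frac kM+\frac{bq\ell}{512M^2}\Big(2-\frac{|A|}n\Big).
\]
The response does not depend on $A$, so we may average over $A$. The second term is then at least
\[
\frac{bq\ell}{512M^2}\ge\frac{0.9\,k(k-1)\ell}{4\cdot512\cdot768\,M^3n}\ge2^{-21}\cdot\frac{k(k-1)\ell}{M^3n}.\qedhere
\]
\end{proof}

\section{The Non-Integer-Ratio Case}

The response above needs a whole number of copies. We now show that the conclusion itself fails at every other ratio.

\begin{theorem}[Reversing the Matthew Effect]\label{thm:nonint}
Consider two players with non-integer power ratio $\rho>1$. For every $n\ge1$, there is a puzzle with exactly $n$ solutions whose gap is at most
\[
\frac\rho n-2^{-24}\cdot\frac{\|\rho\|}{\rho^4}.
\]
If $n>2^{24}\rho^5/\|\rho\|$, this gap is negative, and there is also a puzzle with exactly $n$ solutions and gap zero.
\end{theorem}

\paragraph{Proof idea of Theorem~\ref{thm:nonint}}
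The puzzle has $n$ blocks with one solution each. We arrange that a block is searched most efficiently at a speed very close to $1$. The small player works on one block. The large player cannot divide $\rho$ into unit parts, so some of his power is used less efficiently. A hidden common scale prevents him from gaining by changing the division over time.

\subsection{The puzzle}

Write $\rho=k+\epsilon$, where $k$ is an integer and $|\epsilon|=\|\rho\|$. Set
\[
\beta=1+\rho,\qquad\gamma=\frac1{2000\rho},\qquad\lambda=\gamma\operatorname{sign}(\epsilon),\qquad
\psi(t)=\int_0^tue^{-u}\ud u\in[0,1].
\]
For a parameter $\alpha\in[0.99,1.01]$, let $W$ be a positive random variable with
\[
\Pr[W>t]=S(t)=e^{-H(t)},\qquad H(t)=\frac{\alpha t+\gamma\psi(t)}\beta .
\]
We have $0<H'\le1$ and $H''\le\gamma/\beta\le\alpha^2/\beta^2\le(H')^2$. So the density $H'e^{-H}$ of $W$ is nonincreasing. The efficiency of speed $s$ will be measured by
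\[
\varphi(s)=\int_0^\infty\psi'(st)\,e^{-\beta H(t)}\ud t .
\]

\begin{lemma}\label{lem:hump}
Let $r(s)=s-1$ for $s\in[1/2,3/2]$, and $r(s)=s$ otherwise. There is $\alpha\in[0.99,1.01]$ such that for all $s>0$,
\[
s\big(\varphi(1)-\varphi(s)\big)\ge\lambda r(s)+\frac{r(s)^2}{500s}.
\]
\end{lemma}

The proof is a calculation, which we give in Section~\ref{sec:missing}. We fix this $\alpha$.

The puzzle has candidate set $\{1,\dots,n\}\times\{1,\dots,K\}$. Draw $\theta$ with $\ln\theta$ uniform on $[0,\Lambda]$, and independently draw independent copies $W_1,\dots,W_n$ of $W$. Put $P_i=\lceil\theta W_i\rceil$. The solution in block $i$ is $(i,\min\{P_i,K\})$. We will choose $\Lambda$ large, and then $K$ large.

\subsection{Equilibrium analysis}

We first show that every fixed division of the large player's power earns less than his share.

\begin{lemma}\label{lem:split}
For any finite list of numbers $s_i\ge0$ with $\sum_is_i\le\rho$,
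\[
\E\prod_iS(s_iW)\ge\frac1\beta+\frac{\gamma^2\|\rho\|}{\beta^2}.
\]
\end{lemma}

\begin{proof}
Adding a part only decreases the product, and zero parts have no effect. So assume that all $s_i>0$ and $\sum_is_i=\rho$. Let $Q$ be a random variable with survival function $e^{-\beta H}$. Integration by parts gives $\E\psi(sQ)=s\varphi(s)$. Changing measure and using $e^x\ge1+x$, we obtain
\[
\E\prod_iS(s_iW)=\frac1\beta\,\E\exp\Big(\rho H(Q)-\sum_iH(s_iQ)\Big)
\ge\frac1\beta+\frac\gamma{\beta^2}\sum_is_i\big(\varphi(1)-\varphi(s_i)\big).
\]
Here the linear terms of $H$ have cancelled.

Let $z=\sum_ir(s_i)$. By Lemma~\ref{lem:hump} and Cauchy--Schwarz, the last sum is at least
\[
\lambda z+\frac{z^2}{500\rho}=\lambda z+4\gamma z^2 .
\]
The number $z-\rho$ is an integer. If $z=\epsilon$, the expression is at least $\lambda\epsilon=\gamma\|\rho\|$. Otherwise $|z|\ge1/2$, and it is at least $\gamma|z|(4|z|-1)\ge\gamma/2\ge\gamma\|\rho\|$.
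\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonint}]
The small player picks a uniformly random block $J$ and searches it first, in increasing order. Fix any sequence of verifications for the large player. Let $Y_t$ be the set he has verified by time $t$, so $|Y_t|\le\rho t$.

We first analyze blocks of infinite length, with solutions $(i,P_i)$. The small player wins if $Y_{P_J}$ contains no solution.

\emph{The small player's block.}
Let $\pi_t=\Pr[P_1=t]$, and let $c_t$ be the number of blocks $i$ with $(i,t)\in Y_t$. The sequence $\pi_t$ is nonincreasing, because this holds given $\theta$. Also, $\sum_{u\le t}c_u\le|Y_t|\le\rho t$. Summation by parts gives
\begin{equation}\label{eq:own}
\Pr[(J,P_J)\in Y_{P_J}]=\frac1n\sum_t\pi_tc_t\le\frac\rho n\sum_t\pi_t=\frac\rho n .
\end{equation}

\emph{The other blocks.}
Fix $J$, and write $W=W_J$ and $\tau=\theta W$. For $i\ne J$, let $s_i(\tau)\lceil\tau\rceil$ be the number of candidates of block $i$ in $Y_{\lceil\tau\rceil}$. Then $\sum_{i\ne J}s_i(\tau)\le\rho$.

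Since the density of $W_i$ is nonincreasing, any $m$ positions miss $P_i$ with probability at least $S(m/\theta)$, given $\theta$. The blocks are independent given $\theta$, and $\lceil\tau\rceil/\theta\le W+1/\theta$. Hence, given $\theta$ and $W$, the set $Y_{P_J}$ misses the solutions of all other blocks with probability at least
\[
\prod_{i\ne J}S\big(s_i(\tau)(W+1/\theta)\big)
\ge e^{-\rho/\theta}\prod_{i\ne J}S\big(s_i(\tau)W\big)
\ge\prod_{i\ne J}S\big(s_i(\tau)W\big)-\frac\rho\theta .
\]
The first inequality uses $H'\le1$. Note that $\E[1/\theta]\le1/\Lambda$.

Given $W$, the variable $\ln\tau$ is uniform on $[\ln W,\ln W+\Lambda]$. So the pairs $(\tau,W)$ and $(\theta,W)$ are at total variation distance at most $\E|\ln W|/\Lambda$. This expectation is finite, as $W$ has a bounded density and an exponential tail. After replacing $\tau$ by $\theta$, the numbers $s_i$ are independent of $W$, and Lemma~\ref{lem:split} applies. Together with \eqref{eq:own}, this shows that the small player wins with probability at least
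\[
\frac1\beta+\frac{\gamma^2\|\rho\|}{\beta^2}-\frac\rho n-\frac{\rho+\E|\ln W|}\Lambda .
\]

Cutting the blocks at length $K$ costs at most $n\Pr[P_1>K]$. Neither this error nor the term in $1/\Lambda$ depends on the large player's sequence. Since $\beta\le2\rho$, we have $\gamma^2/\beta^2>2^{-24}\rho^{-4}$. Choosing $\Lambda$ and then $K$ large proves the bound on the gap.

For the last claim, take a puzzle on the same candidates with a deterministic set of $n$ solutions. The large player wins it surely, so its gap is positive. The value of a finite constant-sum game is continuous in its payoffs. Therefore some mixture of the two solution distributions has gap zero.
\end{proof}

\subsection{The number of solutions needed}

Let $n^*(\rho)$ be the least positive integer $n$ such that some puzzle with $\E|A|\le n$ has gap at most zero. Put $n^*(\rho)=\infty$ if there is none.

\begin{corollary}\label{cor:threshold}
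For $\rho>1$, the number $n^*(\rho)$ is finite if and only if $\rho$ is not an integer. For non-integer $\rho>3/2$,
\[
\frac{2^{-25}}{\|\rho\|}\le n^*(\rho)\le\left\lceil\frac{2^{24}\rho^5}{\|\rho\|}\right\rceil .
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:int} and~\ref{thm:nonint}, only the lower bound remains. Let $k\ge2$ be an integer nearest to $\rho$. Given the small player's strategy, take the response of Theorem~\ref{thm:int} with $\ell=1$.

If $\rho>k$, this response does at least as well at power $\rho$ as at power $k$. The proportional share increases by at most $\|\rho\|/k$.

If $\rho<k$, put $\kappa=\rho/k$ and draw $U$ uniformly from $(0,1)$. Keep the $i$-th candidate of the response if $\lfloor\kappa i+U\rfloor>\lfloor\kappa(i-1)+U\rfloor$, and postpone it to the end otherwise. Each candidate is kept with probability $\kappa$, and its new position is then $\lfloor\kappa i+U\rfloor$.

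Suppose that the $i$-th candidate won strictly at power $k$ against a small player who finishes at time $t$. Then $i+1\le kt$. If this candidate is kept and $U<\kappa$, its new position is less than $\kappa(i+1)\le\rho t$, so it still wins. The loss is therefore at most $2(1-\kappa)=2\|\rho\|/k$, and the proportional share only decreases.

In both cases, using $k(k-1)/(k+1)^3\ge1/(8k)$, the gap is at least
\[
\frac{2^{-24}}{kn}-\frac{2\|\rho\|}k .
\]
This is positive when $n<2^{-25}/\|\rho\|$.
\end{proof}

\section{The Large-Ratio Case}

The construction above uses more solutions as $\rho$ grows. Some growth is necessary. For fixed $n$ and large $\rho$, integrality stops mattering to first order, and we can determine the best constant.

\begin{theorem}[Asymptotic Optimality of the Uniform Puzzle]\label{thm:large}
In every two-player contest with $\E|A|\le n$ and sufficiently large $\rho$, the small player's equilibrium winning probability is at most
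\[
\Big(1+O\big(\sqrt{(\ln\rho)/\rho}\big)\Big)\frac{n}{(n+1)\rho}.
\]
The threshold for $\rho$ and the implied constant are absolute. For every fixed $n$,
\[
\lim_{\rho\to\infty}\rho\,\Delta_n(\rho)=\frac1{n+1},
\]
and uniform puzzles attain this limit.
\end{theorem}

\begin{proof}
Fix the small player's strategy. Put $\delta=2\sqrt{(\ln\rho)/\rho}$ and $\rho'=(1-\delta)\rho$, where $\rho$ is large enough that $\rho'\ge2$. The large player draws independent uniform variables $U_v\in[0,1]$ and forms the nested sets
\[
Y_t=\{v:U_v\le\rho'G_v(t)\}.
\]
He searches in an order that has every $Y_t$ as a prefix. Since $\E|Y_t|\le\rho't$, the Chernoff bound gives
\[
\Pr[|Y_t|\ge\rho t]\le e^{\rho t(\delta+\ln(1-\delta))}\le e^{-\delta^2\rho t/2}=\rho^{-2t}.
\]
So, except with probability at most $2\rho^{-2}$, he finishes every $Y_t$ strictly before time $t$.

Fix $A$, and put $d=|A|$ and $g(t)=\sum_{v\in A}G_v(t)$. The small player finds his first solution at time $t$ with probability at most $g(t)-g(t-1)$. Independently, by the inequality of arithmetic and geometric means,
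\[
\Pr[Y_t\cap A=\emptyset]=\prod_{v\in A}\big(1-\rho'G_v(t)\big)_+\le\big(1-\rho'g(t)/d\big)_+^d ,
\]
where $x_+=\max\{x,0\}$. The right-hand side is nonincreasing in $g(t)$. Thus the small player wins with probability at most
\[
\frac2{\rho^2}+\int_0^\infty(1-\rho'y/d)_+^d\ud y=\frac2{\rho^2}+\frac d{(d+1)\rho'} .
\]
Averaging over $A$ and using the concavity of $d/(d+1)$ proves the first claim.

The gap equals $1/(1+\rho)$ minus the small player's winning probability. Hence $\liminf\rho\,\Delta_n(\rho)\ge1/(n+1)$. For the uniform puzzle, \eqref{eq:uniform} with $\ell=1$ gives $\rho\,p_{\rm S}\to n/(n+1)$, which matches this bound.
\end{proof}

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put $M=\rho+\ell$. From $p_{\rm L}+\ell p_{\rm S}=1$ and \eqref{eq:uniform},
\[
p_{\rm L}-\frac\rho M=\frac\ell M(p_{\rm L}-\rho p_{\rm S})=\frac{\ell n(\rho-1)}{M\rho}\,I,
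\qquad I=\int_0^1z(1-z)^{n-1}\Big(1-\frac z\rho\Big)^{n\ell-1}\ud z .
\]
It suffices to show that $I\le4\rho^2/(nM)^2$. If $n=1$ and $\rho>\ell$, this follows from $I\le1$. Otherwise $nM-\rho\ge nM/2$, and the inequality $1-z\le(1-z/\rho)^\rho$ gives
\[
I\le\int_0^\rho z\Big(1-\frac z\rho\Big)^{nM-\rho-1}\ud z=\frac{\rho^2}{(nM-\rho)(nM-\rho+1)}\le\frac{4\rho^2}{(nM)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hump}]
Write $\varphi=\varphi_0-\eta$, where
\[
\varphi_0(s)=\frac s{(s+\alpha)^2},\qquad
\eta(s)=\int_0^\infty st\,e^{-(s+\alpha)t}\big(1-e^{-\gamma\psi(t)}\big)\ud t .
\]
We have
\[
\varphi_0'(s)=\frac{\alpha-s}{(s+\alpha)^3},\qquad\varphi_0''(s)=\frac{2s-4\alpha}{(s+\alpha)^4}.
\]
Since $0\le1-e^{-\gamma\psi}\le\gamma\le0.0005$, differentiating under the integral gives
\[
0\le\eta(s)\le\gamma\varphi_0(s),\qquad|\eta'(s)|\le\frac{3\gamma}{(s+\alpha)^2},\qquad|\eta''(s)|\le\frac{10\gamma}{(s+\alpha)^3}.
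\]

In particular, $|\eta'(1)|\le\gamma$. The value $\varphi_0'(1)$ is below $-0.001$ at $\alpha=0.99$ and above $0.001$ at $\alpha=1.01$. So $\varphi'(1)$, which is continuous in $\alpha$, passes from below $-\gamma$ to above $\gamma$. Choose $\alpha$ such that $\varphi'(1)=-\lambda$.

For $s\in[1/2,3/2]$,
\[
\varphi''(s)\le-\frac{0.96}{2.51^4}+\frac{0.005}{1.49^3}<-0.02 .
\]
With $r=s-1$, Taylor's theorem gives $\varphi(1)-\varphi(s)\ge\lambda r+0.01r^2$. Multiplying by $s=1+r$, we get
\[
s\big(\varphi(1)-\varphi(s)\big)\ge\lambda r+(\lambda+0.01s)r^2\ge\lambda r+0.004r^2\ge\lambda r+\frac{r^2}{500s}.
\]

Now let $s\notin[1/2,3/2]$, so that $r(s)=s$. The function $\varphi_0$ increases up to $\alpha$ and decreases afterwards. Hence
\[
\varphi(s)\le\max\Big\{\frac{0.5}{1.49^2},\frac{1.5}{2.49^2}\Big\}<0.242,
\qquad\varphi(1)\ge\frac{0.9995}{2.01^2}>0.247 .
\]
It follows that $s(\varphi(1)-\varphi(s))\ge0.005s\ge\lambda s+s/500$, as required.
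\end{proof}

\end{document}
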